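# A One-Sided Proof of MAP Stability for Templated Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stability theorem of Dickens et al. (2021), which bounds how far the MAP state of a templated graphical model moves when its evidence and structure change. We prove the theorem from the definitions with a chain of three inequalities. The argument is one-sided: all it uses about the new MAP state is that it is no worse than the warm-start. It needs no auxiliary lemma. It also covers MAP states on the boundary of the domain, where a step of the original proof fails. Short extensions halve the constants and bound the regret without a Lipschitz assumption.

## 1. Introduction

When a graphical model is updated, inference is usually restarted from the previous maximum a posteriori (MAP) state. This is worthwhile if the new MAP state is nearby. The main theorem of Dickens et al. (2021, Theorem 2) bounds the distance by two terms, one for the change in evidence and one for the potentials added or removed.

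Two existing arguments are closest to ours. Dickens et al. bound the norm of the new gradient at the warm-start, then convert it to a distance with a separate lemma. The standard argument in parametric optimization writes optimality conditions at both minimizers and adds them. We estimate a single directional derivative at the warm-start, which requires neither the norm of the new gradient nor a first-order condition at the new minimizer. The ingredients are classical, and the simplification lies in using fewer of them. Section 5 gives the comparison.

This note contains: 1) a proof of the full stability theorem, with or without box constraints, 2) sharper distance and regret bounds read from the same chain, and 3) an improvement of the evidence coefficient from $2\beta/\alpha$ to $\sqrt{\beta/\alpha}$ for jointly convex objectives. The first item does not depend on the other two.

## 2. Online Collective Inference

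Templates enter the analysis only through the potentials they generate, so we work with the instantiated model. All norms are Euclidean.

### 2.1. Templated Graphical Models

**Definition 1 (MAP Objective).** *A templated graphical model (TGM) $\mathbb T$ has unobserved variables $Y$, observed variables $X$, and potentials $\phi_i=\exp(-\theta_i\psi_i)$. Each variable ranges over an interval, such as $\mathbb R$ or $[0,1]$, and $\Omega$ is the product of the intervals for $Y$. The MAP objective is*

$$H(\mathbf y,\mathbf x)=\sum_i\theta_i\psi_i(\mathbf y,\mathbf x),$$

*with any regularizer counted among the terms. A MAP state for evidence $\mathbf x$ is a minimizer of $H(\cdot,\mathbf x)$ over $\Omega$.*

### 2.2. Model Updates

An update changes an observed value, adds or deletes a variable, or adds or deletes a template. Suppose a sequence of updates turns $\mathbb T_1$ into $\mathbb T_2$. Write $H_k$, $\Omega_k$, $\mathbf x_k$ and $\mathbf y_k^*$ for the objective, domain, evidence and MAP state of $\mathbb T_k$.

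An unobserved variable may become observed. A move in the other direction is a deletion followed by the addition of a new variable, so its potentials are removed and regrounded.[^1]

**Definition 2 (Warm-Start).** *Give each surviving variable its value in $(\mathbf y_1^*,\mathbf x_1)$, and each new variable any value in its interval. Splitting these values by the partition of $\mathbb T_2$ gives $(\tilde{\mathbf y}_1^*,\tilde{\mathbf x}_1)$. The warm-start is $\mathbf u=\tilde{\mathbf y}_1^*$.*

**Definition 3 (Delta Objective).** *Let $\tilde H_1$ be $H_1$ read as a function of the variables of $\mathbb T_2$: deleted variables are held at their values in $(\mathbf y_1^*,\mathbf x_1)$, and new variables are ignored. The delta objective is $H_\Delta=H_2-\tilde H_1$.*

Shared potentials cancel, so $H_\Delta$ consists of the added terms minus the removed terms. This is the objective of the delta model of Dickens et al. The size of the update is measured by

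$$\delta=\|\tilde{\mathbf x}_1-\mathbf x_2\|,\qquad \gamma=\|\nabla_{\mathbf y}H_\Delta(\mathbf u,\tilde{\mathbf x}_1)\|.$$

As in the original statement, the gradient defining $\gamma$ is presumed to exist.

[^1]: This is how the updates of Dickens et al. (Definition 4) express such a move. The potentials cannot be treated as unchanged. If $z$ is observed at $1$ in $\frac12(y^2+z^2)$ and then released, that reading would give $\delta=\gamma=0$, although the new MAP state is at distance $1$ from the warm-start.

## 3. Stability and Regret

### 3.1. Stability

We use two assumptions of Dickens et al. The first is stated in the text preceding their theorem and defines its constant $\alpha$.

**Assumption 1 (Strong Convexity).** *For some $\alpha>0$ and all $\mathbf y,\mathbf y'\in\Omega_2$,*

$$H_2(\mathbf y,\mathbf x_2)-H_2(\mathbf y',\mathbf x_2)\ge\nabla_{\mathbf y}H_2(\mathbf y',\mathbf x_2)^T(\mathbf y-\mathbf y')+\frac\alpha2\|\mathbf y-\mathbf y'\|^2. \tag{1}$$

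**Assumption 2 (Smoothness).** *The gradient $\nabla H_2$, and hence its block $\nabla_{\mathbf y}H_2$, is $\beta$-Lipschitz in $(\mathbf y,\mathbf x)$.*

Dickens et al. also assume that both models are log-concave. The following proof needs no convexity beyond (1).

**Theorem 1 (Dickens et al., 2021, Theorem 2).** *Under Assumptions 1 and 2,*

$$\|\tilde{\mathbf y}_1^*-\mathbf y_2^*\|\le 2\frac\beta\alpha\delta+\frac2\alpha\|\nabla_{\mathbf y}H_\Delta(\tilde{\mathbf y}_1^*,\tilde{\mathbf x}_1)\|. \tag{2}$$

*Proof.* Let $\mathbf y\in\Omega_2$ and $\mathbf d=\mathbf u-\mathbf y$. Moving from $\mathbf u$ toward $\mathbf y$ cannot decrease $\tilde H_1(\cdot,\tilde{\mathbf x}_1)$, because it starts at the old MAP state and changes only variables that are new or were already unobserved. Thus $\nabla_{\mathbf y}\tilde H_1(\mathbf u,\tilde{\mathbf x}_1)^T\mathbf d\le0$.

Apply, in order, strong convexity, smoothness, and $H_2=\tilde H_1+H_\Delta$, using Cauchy–Schwarz in the last two steps:

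$$
\begin{aligned}
H_2(\mathbf u,\mathbf x_2)-H_2(\mathbf y,\mathbf x_2)+\frac\alpha2\|\mathbf d\|^2
&\le\nabla_{\mathbf y}H_2(\mathbf u,\mathbf x_2)^T\mathbf d\\
&\le\nabla_{\mathbf y}H_2(\mathbf u,\tilde{\mathbf x}_1)^T\mathbf d+\beta\delta\|\mathbf d\|\\
&\le(\gamma+\beta\delta)\|\mathbf d\|.
\end{aligned}
\tag{3}
$$

For $\mathbf y=\mathbf y_2^*$ the difference of objectives is nonnegative, so $\|\mathbf d\|\le2(\beta\delta+\gamma)/\alpha$. ∎

#### 3.1.1. Warm-Starts

The proof gives (2) for every feasible point that is no worse than the warm-start. In particular, the bound holds for every iterate of a feasible descent method started at $\mathbf u$. For the MAP state itself, a second use of (1) removes the factor $2$.

**Corollary 1.** *Under Assumptions 1 and 2, $\|\mathbf u-\mathbf y_2^*\|\le(\beta\delta+\gamma)/\alpha$.*

*Proof.* The derivative of $H_2(\cdot,\mathbf x_2)$ from its minimizer toward $\mathbf u$ is nonnegative. Hence (1) gives

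$$H_2(\mathbf u,\mathbf x_2)-H_2(\mathbf y_2^*,\mathbf x_2)\ge\frac\alpha2\|\mathbf u-\mathbf y_2^*\|^2. \tag{4}$$

Substitute this into (3). ∎

Both bounds are attained. On $\mathbb R$, take $H_1=\frac\alpha2y^2$ and $H_2=H_1-\gamma y$. The warm-start is $0$, the new MAP state is $\gamma/\alpha$, and the points no worse than the warm-start form the interval $[0,2\gamma/\alpha]$.

### 3.2. Regret Bounds

**Definition 4 (Regret).** *The regret of the warm-start is $R=H_2(\mathbf u,\mathbf x_2)-H_2(\mathbf y_2^*,\mathbf x_2)$.*

If $\delta=0$ and $H_2$ is $L$-Lipschitz in $\mathbf y$, multiplying (2) by $L$ gives $R\le2L\gamma/\alpha$, which is Theorem 3 of Dickens et al. The chain (3) also bounds $R$ without either condition.

**Corollary 2.** *Under Assumptions 1 and 2, $R\le(\beta\delta+\gamma)^2/(2\alpha)$.*

*Proof.* With $r=\|\mathbf u-\mathbf y_2^*\|$, (3) reads $R\le(\beta\delta+\gamma)r-\frac\alpha2r^2$. Maximize the right side over $r$. ∎

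When the objective is convex in all variables together, the dependence on the evidence improves.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $H_2$ is jointly convex in $(\mathbf y,\mathbf x)$. Then $r=\|\mathbf u-\mathbf y_2^*\|$ satisfies*

$$R\le\frac\beta2\delta^2+\gamma r\qquad\text{and}\qquad r\le\sqrt{\frac\beta\alpha}\,\delta+\frac{2\gamma}\alpha. \tag{5}$$

*Proof.* Let $\ell$ be the tangent plane of $H_2$ at $(\mathbf u,\tilde{\mathbf x}_1)$. Convexity gives $H_2(\mathbf y_2^*,\mathbf x_2)\ge\ell(\mathbf y_2^*,\mathbf x_2)$. Integrating along the segment from $\tilde{\mathbf x}_1$ to $\mathbf x_2$ and using smoothness gives

$$H_2(\mathbf u,\mathbf x_2)\le\ell(\mathbf u,\mathbf x_2)+\int_0^1\beta t\delta^2\,dt.$$

Subtract, and bound the slope of $\ell$ as in the last step of (3):

$$R\le\frac\beta2\delta^2+\nabla_{\mathbf y}H_2(\mathbf u,\tilde{\mathbf x}_1)^T(\mathbf u-\mathbf y_2^*)\le\frac\beta2\delta^2+\gamma r.$$

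Together with (4), this gives $r(r-2\gamma/\alpha)\le\beta\delta^2/\alpha$. So either $r\le2\gamma/\alpha$ or $(r-2\gamma/\alpha)^2\le\beta\delta^2/\alpha$, and the claim follows in both cases. ∎

The square root is the correct order. For $H_1=H_2=\frac\alpha2(y-cx)^2$ on $\mathbb R^2$, we have $\beta=\alpha(1+c^2)$, and the MAP state moves by exactly $\sqrt{\beta/\alpha-1}\,\delta$.

## 4. Probabilistic Soft Logic

Dickens et al. apply their theorem to probabilistic soft logic (Bach et al., 2017). There the variables lie in $[0,1]$, and the regularized objective with squared hinges is

$$H(\mathbf y,\mathbf x)=\sum_iw_i\max\{\ell_i(\mathbf y,\mathbf x),0\}^2+\frac\alpha2\|\mathbf y\|^2,$$

where $w_i>0$ and $\ell_i$ is affine with gradient $\mathbf a_i$. Each hinge term is jointly convex, and its gradient $2w_i\max\{\ell_i,0\}\mathbf a_i$ is $2w_i\|\mathbf a_i\|^2$-Lipschitz. All results of Section 3 therefore apply with $\beta=\alpha+2\sum_iw_i\|\mathbf a_i\|^2$.

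The box constraints show why it helps to work in a single direction. The original proof replaces $\nabla_{\mathbf y}H_2(\mathbf u,\tilde{\mathbf x}_1)$ by $\nabla_{\mathbf y}H_\Delta(\mathbf u,\tilde{\mathbf x}_1)$, which requires the old gradient to vanish. It then derives

$$\|\nabla_{\mathbf y}H_2(\mathbf u,\mathbf x_2)\|\le\beta\delta+\gamma. \tag{6}$$

This can fail on the boundary. For $H_1=H_2=\max\{2-y,0\}^2+\frac12y^2$ on $[0,1]$, the MAP state is $1$, the derivative there is $-1$, and $\delta=\gamma=0$. The proof of Theorem 1 uses only the sign of the old derivative in a feasible direction, so it covers this case unchanged.

## 5. Related Work

London et al. (2013) used strong convexity to establish stability of collective inference, and Pujara et al. (2015) used it to bound the regret of budgeted inference. The delta model and the statement of Theorem 1 are due to Dickens et al. (2021), as is the idea of passing through the point $(\mathbf u,\tilde{\mathbf x}_1)$.

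Their proof reaches (6) by squaring the smoothness inequality, expanding it into blocks, applying the reverse triangle inequality, and taking a square root. It then invokes a gradient-to-distance lemma, for which they cite Shalev-Shwartz (2012). The first line of (3) is the usual first step in proving that lemma. Keeping the inner product in that line makes both the lemma and (6) unnecessary.

Lipschitz dependence of solutions on parameters is classical (Dafermos, 1988; Bonnans & Shapiro, 2000). The shortest earlier proofs we know treat the two minimizers symmetrically. Mairal (2013, Lemma B.6) adds two quadratic growth inequalities and bounds an auxiliary difference function. Lin et al. (2020, Lemma 4.3) add two first-order optimality conditions and use strong monotonicity of the gradient, which is itself the sum of two copies of (1). These lemmas concern a change of parameter, but the latter argument adapts directly to Theorem 1. McMahan (2017) gives a related bound for adding a convex term to an objective. With all lemmas unfolded, the proofs of Theorem 1 compare as follows.

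| | Dickens et al. | Symmetric argument | This note |
|---|---|---|---|
| Uses of (1) | 1 | 2 | 1 |
| First-order optimality conditions | 1 | 2 | 1 |
| Requires the norm estimate (6) | yes | no | no |
| Covers boundary MAP states | no | yes | yes |

The extra steps of the symmetric argument gain a factor of $2$, which Theorem 1 does not require. Corollary 1 recovers that known constant by adding the same steps back. The quadratic maximization in Corollary 2 and the tangent-plane estimates in Theorem 2 are textbook tools (Nesterov, 2004), and we claim no priority for these extensions.

## 6. Conclusions and Future Work

The stability theorem follows from one slope estimate. Along any feasible unit direction from the warm-start, the old objective has nonnegative slope, and the update lowers that slope by at most $\beta\delta+\gamma$. Strong convexity then makes every point farther than $2(\beta\delta+\gamma)/\alpha$ worse than the warm-start.

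A natural next case is that of hard constraints which change with the evidence. These lie outside the original theorem and need a further argument, since the warm-start may no longer be feasible.
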